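\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\pr}{\operatorname{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\lnet}{\lambda_{\rm net}}
\newcommand{\rnet}{\rho_{\rm net}}
\newcommand{\erl}{\operatorname{Erl}}
\newcommand{\aErl}{a_{\rm Erl}}
\newcommand{\bErl}{b_{\rm Erl}}
\newcommand{\amp}{a^{\rm mp}}
\newcommand{\bmp}{b^{\rm mp}}
\newcommand{\thetamp}{\theta^{\rm mp}}

\begin{document}

\title{Insensitive bounds for skill-based loss systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider loss systems with Poisson arrivals in which each customer class may use a prescribed
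set of servers, and the service times are independent with a common distribution of finite mean.
We prove that no policy that keeps customers at their initial servers has a smaller long-run
overall blocking probability than maximum packing, for which an insensitive product formula is
available. This holds for every compatibility graph and every such service time distribution. The
policy may know all future arrivals, provided that it learns each service time only after routing
the customer. For two-layer systems with overflow routing, this solves a problem of Jonckheere and
Leskel\"a as far as the mean number of customers, the throughput, and the blocking probability are
concerned. For these systems we also estimate the error of the bound, uniformly in the service time
distribution.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

This paper is about loss systems in which a bipartite graph specifies which servers can handle
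which customer classes. On arrival, a customer is either lost or sent to a vacant compatible
server, where it stays until its service ends. A basic example is the two-layer system with
overflow routing, where customers first try servers reserved for their own class and then a group
of servers shared by all classes.

Such systems appear whenever servers are only partly interchangeable. In \emph{call centers} the
graph records the skills of the agents, in \emph{wireless networks} the coverage of the radio
channels, and in \emph{content delivery networks} the files stored on each machine~\cite{tan}. The
same dynamics are studied under the name of online matching with reusable
resources~\cite{gong,goyal}.

The blocking probability of these systems can rarely be computed exactly, and it usually depends on
the whole service time distribution. Both difficulties disappear if the customers in service may be
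rearranged to make room for a newcomer. Under this policy, known as maximum packing (Everitt and
Macfadyen~\cite{everitt}), the stationary distribution has a product form and is insensitive, that
is, it depends on the service times only through their means (Burman, Lehoczky, and
Lim~\cite{burman}; Kelly~\cite{kelly}). One would therefore like to know what the product formula
guarantees about a system in which nobody is moved. For two-layer systems with exponential service
times of equal rate, Jonckheere and Leskel\"a~\cite{jl} proved that maximum packing stochastically
increases the number of customers, and hence gives a lower bound on the overall blocking
probability; see also George, Jonckheere, and Leskel\"a~\cite{george}. Two problems were left open
in~\cite{jl}: to extend the comparison to general service times, and to determine how sharp the
bounds are in large systems. Insensitive bounds for particular overflow models had been obtained by
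Hordijk and Ridder~\cite{hordijk} and van Dijk~\cite{vandijk}. Van Dijk and van der
Sluis~\cite{sluis} later used packing to bound from above the loss probability of the overflowing
class in a system with two server groups.

Our goal is to show that the lower bound on the overall blocking probability needs neither
exponential service times, nor two layers, nor overflow routing. We prove it for Poisson arrivals,
an arbitrary common service time distribution of finite mean, an arbitrary compatibility graph, and
every policy that does not move customers and does not see a service time before routing the
customer. The policy may reject customers at will, observe all residual service times, and know the
entire future of the arrival process. The result therefore also covers the clairvoyant benchmark of
online matching~\cite{bei,goyal} in the case of Poisson arrivals and equal rewards. For two-layer
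systems we obtain insensitive bounds on both sides and explicit error estimates. These show that
maximum packing gives the asymptotically exact blocking probability of a large system that is
critically loaded or overloaded, provided that no first-layer group is itself critically loaded.
All our comparisons concern mean values. Stochastic ordering of the number of customers fails for
general policies, and we do not decide whether it holds in steady state for overflow routing.

The bound is not a consequence of having more freedom, because maximum packing is not optimal among
the policies that move customers. Nor does it hold for arbitrary arrival sequences. The proof has
three ingredients. (i) Starting an extra service at a server costs at most one future customer on
average. This is a dynamic programming version of the classical coupling in which service times are
handed out in order of acceptance (Sonderman~\cite{sonderman}, Whitt~\cite{whitt}, Smith and
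Whitt~\cite{smith}); Gong et al.~\cite{gong} use a related coupling for reusable resources. (ii) We
take the optimal value function of the system without moves and maximize it over all placements of
the customers present. The resulting function satisfies an exchange inequality, which offsets the
harm done by an arrival against the benefit of a departure. This is the main new step. (iii) The
two effects cancel on average, because arrivals and departures see the same distribution of
residual service times. This balance is the known mechanism behind insensitivity (see
Zachary~\cite{zachary}). The general idea of using a value function to compare a system with a
product-form modification comes from van Dijk's Markov reward approach, as in~\cite{sluis}.

Section~\ref{sec:model} defines the systems, and Section~\ref{sec:preliminary} proves the exchange
inequality. Section~\ref{sec:comparison} contains the main theorem and a comparison of server
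configurations. Section~\ref{sec:steady} applies these results to two-layer systems in steady state
and studies their accuracy. We close with a short discussion in Section~\ref{sec:conclusion}.

\section{Model description}
\label{sec:model}

\subsection{Loss system with general routing}
\label{sec:general}

There are $K$ customer classes and $c$ servers, and class $k$ may use the servers in a set
$C_k\subset\{1,\dots,c\}$. The classes arrive according to independent Poisson processes with rates
$\lambda_k>0$, and we write $\lnet=\sum_k\lambda_k$. The system starts empty. Customers are
numbered in order of arrival, and customer $j$ has class $k_j$, arrival time $t_j>0$, and service
time $S_j>0$.

A \emph{policy} either rejects customer $j$ or assigns it to a vacant server in $C_{k_j}$, which is
then occupied during $[t_j,t_j+S_j)$. The available information is described by a filtration
$(\cF_j)_{j\ge0}$. We require that the whole arrival sequence $(k_j,t_j)_{j\ge1}$ is
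$\cF_0$-measurable, the decision on customer $j$ is $\cF_{j-1}$-measurable, and $S_j$ is
$\cF_j$-measurable. A policy may ignore any of this information, and $\cF_0$ may include additional
randomization.

Let $G$ be a probability distribution on $(0,\infty)$ with finite mean $1/\mu$, and let $S$ denote
a random variable with law $G$, independent of everything else. We assume that
\begin{equation}
 \label{eq:service}
 \pr(S_j>v\mid\cF_{j-1})\ge \pr(S>v)\qquad\text{for all $j\ge1$ and $v\ge0$}.
\end{equation}
The main case is that of equality, where $S_j$ has law $G$ and is independent of $\cF_{j-1}$. We
then say that the service times have \emph{common law} $G$. The inequality also admits laws that
depend on the class and on the server, as long as all of them are stochastically larger than $G$.
We write $\rho_k=\lambda_k/\mu$, $\rho_A=\sum_{k\in A}\rho_k$, and $\rnet=\lnet/\mu$.

Let $N(T)$ be the number of customers accepted during $(0,T]$. The throughput and the overall
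blocking probability are defined by
\[
 \theta=\limsup_{T\to\infty}\frac{\E N(T)}{T},\qquad b=1-\frac{\theta}{\lnet}.
\]

\begin{remark}
\label{rem:subsystem}
A policy induces a policy on any subset of the servers, if customers sent elsewhere are regarded as
rejected. It also induces a policy for any subset of the classes: if $j_1<j_2<\cdots$ are the
customers of these classes, use the filtration $(\cF_{j_{l+1}-1})_{l\ge0}$. The indices $j_l$ are
$\cF_0$-measurable, so the conditional laws of the service times are unchanged.
\end{remark}

\subsection{Maximum packing}
\label{sec:packingModel}

Let $F$ be the set of vectors $y\in\Z_+^K$ such that $y_k$ customers of each class $k$ can be
placed simultaneously at distinct compatible servers. Let $e_k$ be the $k$-th unit vector and
$|y|=\sum_ky_k$. In state $y$, maximum packing accepts a class-$k$ customer exactly when
$y+e_k\in F$, moving other customers if necessary without affecting their departure times. Because
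of these moves, it is in general not a policy in the sense of Section~\ref{sec:general}.

Let $\xi_1,\dots,\xi_K$ be independent Poisson variables with means $\rho_1,\dots,\rho_K$. For
service times with common law $G$, the stationary class counts under maximum packing are
distributed as $\xi$ conditioned on $\xi\in F$~\cite{burman,zachary}. The mean number of customers,
the throughput, and the blocking probability are thus
\begin{equation}
 \label{eq:mp}
 \begin{gathered}
 \amp=\E\bigl(|\xi|\bigm|\xi\in F\bigr),\qquad
 \thetamp=\sum_k\lambda_k\frac{\pr(\xi+e_k\in F)}{\pr(\xi\in F)}=\mu\amp,\\
 \bmp=1-\amp/\rnet.
 \end{gathered}
\end{equation}

If all classes use the same $s$ servers, this is the Erlang loss system. We write $\erl(s,\rho)$
for a Poisson variable of mean $\rho$ conditioned to be at most $s$. The probability that it equals
$s$ is denoted by $\bErl(s,\rho)$, and its mean by $\aErl(s,\rho)=\rho(1-\bErl(s,\rho))$.

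\subsection{Two-layer system}
\label{sec:twoLayer}

In the two-layer system of~\cite{jl}, layer~1 has $m_k$ servers reserved for class $k$, and layer~2
has $n$ servers open to all classes, so that $F=\{y:\sum_k(y_k-m_k)^+\le n\}$. Overflow routing
sends a customer to layer~1 if possible, and otherwise to layer~2 if possible. Whenever we speak of
the two-layer system, we assume this policy and service times with common law $G$.

The system is empty whenever the $M/G/\infty$ queue fed by the same customers is empty. It is
therefore regenerative with finite mean cycle length, and the limit defining $\theta$ exists. By
Little's law, the stationary mean number of customers is $a=\theta/\mu$. The groups in layer~1 are
independent Erlang loss systems.

\section{Preliminary results}
\label{sec:preliminary}

In this section the arrival sequence is arbitrary; the Poisson assumption is not used.

\subsection{Value function}

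An \emph{arrival list} $\omega$ is a finite set of pairs $(k,t)$, each consisting of a class and a
time, with distinct positive times. A vector $d\in\R_+^c$ specifies when the servers become vacant.
We write $d[i\leftarrow u]$ for $d$ with its $i$-th entry replaced by $u$, and $d\vee u$ for the
vector with entries $\max(d_i,u)$.

Set $V(\emptyset,d)=0$. If $(k,t)$ is the earliest element of $\omega$ and $\omega'$ is the rest of
the list, set
\begin{equation}
 \label{eq:bellman}
 V(\omega,d)=\max\Bigl\{V(\omega',d),\
 \max_{i\in C_k:\,d_i\le t}\bigl(1+\E V(\omega',d[i\leftarrow t+S])\bigr)\Bigr\},
\end{equation}
where the inner maximum is omitted if its index set is empty. The terms correspond to rejecting the
first customer and to assigning it to server $i$. By induction, $V$ is measurable and
$0\le V(\omega,d)\le|\omega|$.

\begin{lemma}
\label{lem:value}
Let $\omega$ be an arrival list, all of whose times are at least $u\ge0$.
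\begin{enumerate}[(i)]
 \item $V(\omega,d)$ is nonincreasing in $d$, and $V(\omega',d)\le V(\omega,d)\le1+V(\omega',d)$
 if $\omega\ne\emptyset$.
 \item $V(\omega,d)=V(\omega,d\vee u)$.
 \item For every server $i$,
 \[
  V(\omega,d)\le1+\E V\bigl(\omega,d[i\leftarrow d_i\vee(u+S)]\bigr).
 \]
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $|\omega|$; the empty list is trivial. Decreasing $d$ enlarges the set of
available servers in~\eqref{eq:bellman} and, by induction, decreases none of the terms. This gives
monotonicity. The other inequalities in~(i) follow because $d[i\leftarrow t+S]\ge d$ when
$d_i\le t$. Replacing $d$ by $d\vee u$ changes neither the available servers nor, by induction, any
of the terms. This gives~(ii).

For~(iii), write $\tilde d=d[i\leftarrow d_i\vee(u+S)]$. We bound each term in~\eqref{eq:bellman}
by $1+\E V(\omega,\tilde d)$. For rejection, the induction hypothesis and~(i) give
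\[
 V(\omega',d)\le1+\E V(\omega',\tilde d)\le1+\E V(\omega,\tilde d).
\]
An available server $l\ne i$ is also available in state $\tilde d$. Hence, with $S'$ an independent
copy of $S$, the induction hypothesis and~\eqref{eq:bellman} give
\[
 1+\E V(\omega',d[l\leftarrow t+S'])\le2+\E V(\omega',\tilde d[l\leftarrow t+S'])
 \le1+\E V(\omega,\tilde d).
\]
Finally, if server $i$ is available, then $d_i\vee(u+S)\le t+S$, so~(i) implies
\[
 1+\E V(\omega',d[i\leftarrow t+S])\le1+\E V(\omega',\tilde d)\le1+\E V(\omega,\tilde d).
 \qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:policy}
Let $\omega$ be the list of arrivals during $(0,T]$. Under~\eqref{eq:service}, every policy
satisfies $\E(N(T)\mid\cF_0)\le V(\omega,0)$.
\end{lemma}

\begin{proof}
Let $\omega^j$ be the list of arrivals during $(t_j,T]$, where $t_0=0$. Let $d^j_i$ be the latest
departure time among the customers $1,\dots,j$ assigned to server $i$, or zero if there is none. On
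the event $t_j\le T$, the monotonicity of $V$, \eqref{eq:service}, and~\eqref{eq:bellman} give
\[
 1(\text{$j$ is accepted})+\E\bigl(V(\omega^j,d^j)\bigm|\cF_{j-1}\bigr)
 \le V(\omega^{j-1},d^{j-1}).
\]
Take conditional expectations given $\cF_0$ and sum over $j\le|\omega|$.
\end{proof}

\subsection{Exchange inequality}

A \emph{configuration} $x$ is a finite multiset of pairs $(k,\tau)$, representing customers with
class $k$ and departure time $\tau>0$. A \emph{placement} $\sigma$ of $x$ assigns its elements to
distinct compatible servers. We call $x$ \emph{feasible} if it has a placement, that is, if its
vector of class counts belongs to $F$. Let $d^\sigma_i$ be the departure time of the customer that
$\sigma$ places at server $i$, and let $d^\sigma_i=0$ if the server is unused. Define
\[
 H(\omega,x)=
 \begin{cases}
  \max_\sigma V(\omega,d^\sigma),&\text{if $x$ is feasible},\\
  0,&\text{otherwise}.
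 \end{cases}
\]
This is the optimal value when the customers in $x$ may be arranged once, with no moves afterwards.
We use a plus sign for adding an element to a list or a configuration.

\begin{lemma}
\label{lem:exchange}
Let $t>0$, and assume that all arrival times in $\omega$ and all departure times in $x$ are
strictly larger than $t$. Then for every class $k$,
\begin{multline}
 \label{eq:exchange}
 H(\omega+(k,t),x)+H(\omega,x+(k,t))\\
 \le H(\omega,x)+\E H(\omega,x+(k,t+S))+1\bigl(x+(k,t)\text{ is feasible}\bigr).
\end{multline}
\end{lemma}

The first term on the left describes the instant before a class-$k$ arrival. The second describes
the instant before a class-$k$ departure, when the departing customer has no work left but still
restricts the placement of the others.

\begin{proof}
If $x$ is infeasible, all terms vanish. Suppose that $x$ is feasible but $x+(k,t)$ is not. Then
every placement $\sigma$ of $x$ occupies all servers in $C_k$ beyond time $t$, so
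$V(\omega+(k,t),d^\sigma)=V(\omega,d^\sigma)$. Both sides of~\eqref{eq:exchange} thus equal
$H(\omega,x)$.

Suppose now that $x+(k,t)$ is feasible. The right side of~\eqref{eq:exchange} is then $h_0+h_1$,
where
\[
 h_0=H(\omega,x),\qquad h_1=1+\E H(\omega,x+(k,t+S)).
\]
It suffices to show that
\begin{equation}
 \label{eq:maxmin}
 H(\omega+(k,t),x)\le\max(h_0,h_1),\qquad H(\omega,x+(k,t))\le\min(h_0,h_1).
\end{equation}

Let $\sigma$ be a placement of $x$, and expand $V(\omega+(k,t),d^\sigma)$
using~\eqref{eq:bellman}. The rejection term is at most $h_0$. A server $i\in C_k$ with
$d^\sigma_i\le t$ is unused by $\sigma$, because all customers in $x$ depart after $t$. Hence
$d^\sigma[i\leftarrow t+S]$ comes from a placement of $x+(k,t+S)$, and the term corresponding to
$i$ is at most $h_1$. This proves the first inequality in~\eqref{eq:maxmin}.

Next, let $\sigma$ be a placement of $x+(k,t)$, with the added customer at server $i$. Removing
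this customer leaves a placement of $x$, so Lemma~\ref{lem:value}(i) gives
\[
 V(\omega,d^\sigma)\le V(\omega,d^\sigma[i\leftarrow0])\le h_0.
\]
Postponing its departure to $t+S$ gives a placement of $x+(k,t+S)$, so
Lemma~\ref{lem:value}(iii) with $u=t$ gives
\[
 V(\omega,d^\sigma)\le1+\E V(\omega,d^\sigma[i\leftarrow t+S])\le h_1.
\]
This proves the second inequality in~\eqref{eq:maxmin}.
\end{proof}

\section{Throughput comparison}
\label{sec:comparison}

We first compare an arbitrary policy with maximum packing (Section~\ref{sec:main}), and then
compare two-layer systems with different numbers of shared servers
(Section~\ref{sec:configurations}).

\subsection{Maximum packing}
\label{sec:main}

Let $R$ have the stationary residual life distribution of $G$, with density $\mu\pr(S>v)$ for
$v>0$. Our main result is the following.

\begin{theorem}
\label{the:main}
Consider a loss system with Poisson arrivals, arbitrary sets $C_1,\dots,C_K$, and service times
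satisfying~\eqref{eq:service}. Every policy in the sense of Section~\ref{sec:general} satisfies
\begin{equation}
 \label{eq:main}
 \E N(T)\le\thetamp\,T+c\lnet\E\min(R,T)\qquad\text{for all }T>0,
\end{equation}
where $\thetamp$ is given by~\eqref{eq:mp}. In particular,
\[
 \theta\le\thetamp\qquad\text{and}\qquad b\ge\bmp.
\]
\end{theorem}

For deterministic service times, nothing is hidden from the policy. The theorem then says that
maximum packing, which uses no knowledge of the future, has at least the throughput of the optimal
offline schedule without moves.

Two examples explain why the most direct arguments cannot work. Example~\ref{exa:notOptimal} shows
that maximum packing can be beaten when moves are allowed, and Example~\ref{exa:notPoisson} that it
can be beaten without moves when the arrivals are not Poisson.

\begin{example}
\label{exa:notOptimal}
Take the two-layer graph with $K=10$, $m_1=\dots=m_9=1$, $m_{10}=0$, $n=1$, and $\rho_k=1$ for all
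$k$. The states in which layer~2 is not needed, is needed by one of the first nine classes, or is
needed by class~10 have probabilities in the ratio $1:\frac94:1$. The corresponding conditional
means of $|\xi|$ are $\frac92$, $6$, and $\frac{11}2$. Hence $\amp=94/17$. Rejecting all class-10
customers and packing the others removes the third set of states, and the mean becomes
$72/13>94/17$.
\end{example}

\begin{example}
\label{exa:notPoisson}
We extend the arrival pattern of~\cite[Example~1]{jl}. Let $m_1=1$, $m_2=0$, $n=1$, and let all
service times equal $5/2$. Class~1 arrives at times $1,3,5$, class~2 arrives at times $4,6$, and
the pattern repeats with period~8. Overflow routing loses only the customer arriving at time~4.
Maximum packing accepts this customer and loses the next two. Both systems are empty before time~9,
so their throughputs are $4/8$ and $3/8$.
\end{example}

In the proof we use the Mecke formula~\cite[Theorem~4.1]{last}: if $\eta$ is a Poisson process with
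a $\sigma$-finite intensity measure $\kappa$, and $f\ge0$ is measurable, then
\begin{equation}
 \label{eq:mecke}
 \E\sum_{z\in\eta}f(z,\eta-\delta_z)=\int\E f(z,\eta)\,\kappa(dz).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{the:main}]
We evaluate $H$ along a stationary infinite-server queue. Let $\eta$ be a Poisson process of
triples $(k,u,v)\in\{1,\dots,K\}\times\R\times(0,\infty)$ with intensity $\lambda_k\,du\,G(dv)$. A
triple represents a class-$k$ customer who arrives at time $u$ and departs at time $u+v$. For
$0\le t\le T$, define
\begin{align*}
 \omega_t&=\{(k,u):(k,u,v)\in\eta,\ t<u\le T\},\\
 Y_t&=\{(k,u+v):(k,u,v)\in\eta,\ u\le t<u+v\}.
\end{align*}
For fixed $t$, these are independent, because they depend on disjoint parts of $\eta$. The class
counts of $Y_t$ are distributed as $\xi$. Given the counts, the departure times are independent
copies of $t+R$.

Let $M_t=H(\omega_t,Y_t)$. Almost surely, the arrival and departure epochs in $[0,T]$ are finite in
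number and distinct. The process $M$ is right-continuous and constant between these epochs, and
$M_T=0$. Thus $M_0$ is the sum of $M_{t-}-M_t$ over all arrival and departure epochs in $(0,T]$. We
compute the mean of the two parts of this sum. All values of $H$ below are bounded by
$|\omega_0|+1$, so~\eqref{eq:mecke} can be applied to each term separately, with finite results.

Adding to $\eta$ a customer $(k,t,v)$ with $0<t\le T$ creates an arrival epoch at which $M$ jumps
from $H(\omega_t+(k,t),Y_t)$ to $H(\omega_t,Y_t+(k,t+v))$. Here $\omega_t$ and $Y_t$ are computed
without the added customer. By~\eqref{eq:mecke}, the arrivals contribute
\begin{equation}
 \label{eq:arrivals}
 \sum_k\lambda_k\int_0^T\E\bigl[H(\omega_t+(k,t),Y_t)-H(\omega_t,Y_t+(k,t+S))\bigr]\,dt.
\end{equation}

Now add a customer $(k,u,v)$ with $u+v=t\in(0,T]$. Since $u<t$, this changes neither $\omega_t$ nor
$Y_t$. It creates a departure epoch at which $M$ jumps from $H(\omega_t,Y_t+(k,t))$ to
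$H(\omega_t,Y_t)$. The image of $du\,G(dv)$ under $(u,v)\mapsto u+v$ is the Lebesgue measure, so
by~\eqref{eq:mecke} the departures contribute
\begin{equation}
 \label{eq:departures}
 \sum_k\lambda_k\int_0^T\E\bigl[H(\omega_t,Y_t+(k,t))-H(\omega_t,Y_t)\bigr]\,dt.
\end{equation}
Adding~\eqref{eq:arrivals} and~\eqref{eq:departures}, and applying Lemma~\ref{lem:exchange}
conditionally on $(\omega_t,Y_t)$, we obtain
\begin{equation}
 \label{eq:upperM}
 \E M_0\le T\sum_k\lambda_k\pr(\xi+e_k\in F)=\pr(\xi\in F)\,\thetamp\,T.
\end{equation}

It remains to remove the initial customers. Suppose that $Y_0$ is feasible, let $\sigma$ be a
placement of it, and let $\tau=\max_i d^\sigma_i$. Let $\omega^*$ be the part of $\omega_0$ after
time $\tau$, and let $L=|\omega_0|-|\omega^*|$. Parts (i) and (ii) of Lemma~\ref{lem:value} give
\[
 V(\omega_0,0)-L\le V(\omega^*,0)=V(\omega^*,d^\sigma)\le V(\omega_0,d^\sigma)\le M_0.
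\]
We have $\E(L\mid Y_0)=\lnet\min(\tau,T)$. A feasible configuration has at most $c$ customers, and
feasibility depends only on the class counts. Therefore
$\E(L\mid Y_0\text{ is feasible})\le c\lnet\E\min(R,T)$. Using the independence of $\omega_0$ and
$Y_0$, we conclude that
\begin{equation}
 \label{eq:lowerM}
 \E M_0\ge\pr(\xi\in F)\bigl(\E V(\omega_0,0)-c\lnet\E\min(R,T)\bigr).
\end{equation}

The list $\omega_0$ has the same law as the list of arrivals to the loss system during $(0,T]$.
Hence Lemma~\ref{lem:policy}, \eqref{eq:upperM}, and~\eqref{eq:lowerM} imply~\eqref{eq:main}.
Finally, $\E\min(R,T)/T\to0$ by dominated convergence.
\end{proof}

\begin{remark}
\label{rem:cut}
Let $A$ be a set of classes and $s=|\bigcup_{k\in A}C_k|$. Under maximum packing, at most $s$
customers of these classes are present at any time. They could therefore be served without moves by
$s$ fully flexible servers. Applying Theorem~\ref{the:main} to this policy gives
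\begin{equation}
 \label{eq:cut}
 \amp\le\aErl(s,\rho_A)+\sum_{k\notin A}\rho_k.
\end{equation}
Thus the bound of Theorem~\ref{the:main} is at least as strong as the bound obtained by pooling the
servers of any set of classes. Since $\aErl(s,\rho_A)\le s$, the max-flow min-cut theorem shows
that it is also at least as strong as the fluid bound, in which the loads are fractionally matched
to the servers.
\end{remark}

\begin{remark}
For exponential service times with class-dependent rates between $\mu_{\min}$ and $\mu_{\max}$,
condition~\eqref{eq:service} holds with $G$ exponential of rate $\mu_{\max}$. We obtain
$\theta\le\mu_{\max}\,\amp(\lambda/\mu_{\max})$, where the argument is the load vector. The
corresponding bound in~\cite[Theorem~8]{jl} is $\mu_{\max}\,\amp(\lambda/\mu_{\min})$. Ours is no
larger, because the derivative of $\amp(z\rho)$ with respect to $\log z$ is the variance of the
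stationary number of customers. Inserting the true class-dependent loads into~\eqref{eq:mp} does
not in general bound the mean number of customers~\cite[Example~3]{jl}.
\end{remark}

The next example shows that Theorem~\ref{the:main} cannot be strengthened to a stochastic ordering
of the number of customers.

\begin{example}
\label{exa:noOrder}
Take one class with arrival rate~4, two servers, and service times equal to one. Accept a customer
exactly when at least $1/2$ time units have passed since the previous acceptance; a server is then
always vacant. The time between acceptances is $1/2$ plus an exponential variable of rate~4. It has
mean $3/4$ and contains an empty period of mean $e^{-2}/4$. The system is thus empty a fraction
$e^{-2}/3<0.05$ of the time, whereas under maximum packing this fraction is $1/13>0.07$.
\end{example}

\subsection{Different server configurations}
\label{sec:configurations}

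For exponential service times, sharing a dedicated server stochastically increases the number of
customers~\cite[Theorem~3]{jl}. The corresponding statement about means holds in general, by a
resource sharing argument in the spirit of Smith and Whitt~\cite{smith}.

\begin{theorem}
\label{the:sharing}
In the two-layer system with any common law $G$, replacing a server in layer~1 by a server in
layer~2 does not decrease the throughput.
\end{theorem}

We need a converse of Lemma~\ref{lem:policy} for identical servers. It includes an error term for
use in Section~\ref{sec:accuracy}. Let $V_s$ denote the function~\eqref{eq:bellman} for $s\ge1$
servers that are compatible with all classes.

\begin{lemma}
\label{lem:pool}
Consider any policy, with an arbitrary arrival sequence and service times with common law $G$. Let
$\omega$ be the list of arrivals during $(0,T]$ whose class belongs to a given set $A$. Let $D(T)$
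be the number of these customers that are rejected while fewer than $s$ customers are in service.
Then
\[
 \E\bigl(N(T)+D(T)\bigm|\cF_0\bigr)\ge V_s(\omega,0).
\]
In particular, a group of $s$ fully flexible servers that accepts whenever possible attains the
bound in Lemma~\ref{lem:policy}.
\end{lemma}

\begin{proof}
Let $\omega^j$ be the part of $\omega$ after time $t_j$. Let $d^j$ list in increasing order the $s$
largest departure times of the accepted customers among $1,\dots,j$, padded with zeros. Let
$\chi_j$ be the indicator that customer $j$ is counted in $N(T)$ or $D(T)$. As in
Lemma~\ref{lem:policy}, it suffices to show that on the event $t_j\le T$,
\begin{equation}
 \label{eq:poolStep}
 V_s(\omega^{j-1},d^{j-1})\le\chi_j+\E\bigl(V_s(\omega^j,d^j)\bigm|\cF_{j-1}\bigr).
\end{equation}
Write $d=d^{j-1}$ and
\[
 w_0=V_s(\omega^j,d),\qquad
 w_1=1+\int V_s\bigl(\omega^j,d[1\leftarrow d_1\vee(t_j+v)]\bigr)\,G(dv).
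\]
Lemma~\ref{lem:value} gives $w_0\le w_1\le1+w_0$. Because $V_s$ is symmetric in the servers, the
right side of~\eqref{eq:poolStep} equals $w_1$ if customer $j$ is accepted. It equals $\chi_j+w_0$
otherwise.

Fewer than $s$ customers are in service exactly when $d_1\le t_j$. If this holds and $k_j\in A$,
then $\chi_j=1$. Moreover, all vacant servers give the same term in~\eqref{eq:bellman}, by symmetry
and Lemma~\ref{lem:value}(ii), so the left side of~\eqref{eq:poolStep} equals $w_1$. In all other
cases the left side equals $w_0$. Either way, \eqref{eq:poolStep} holds. For the last assertion,
let $A$ contain all classes and note that $D(T)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:sharing}]
The servers within a layer-1 group are interchangeable. We may therefore assume that the server to
be replaced is used only when the rest of its group is busy. Call all other layer-1 servers the
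\emph{front}. Give each customer two independent service times with law $G$, the first for use in
the front and the second for use elsewhere. This does not change the law of either system.

The front evolves identically in the two systems, as a function of the arrivals and the first
service times. Let $\cF_0$ be generated by these variables, and let $\omega$ be the list of
customers that overflow from the front during $(0,T]$. Given $\cF_0$, their second service times
are independent with law $G$. In the original system, the remaining $n+1$ servers accept on average
at most $V_{n+1}(\omega,0)$ of them by Lemma~\ref{lem:policy}, because their routing rule is also a
policy for $n+1$ fully flexible servers. In the modified system they accept on average exactly this
many, by Lemma~\ref{lem:pool}.
\end{proof}

\section{Steady-state bounds for two-layer systems}
\label{sec:steady}

Throughout this section we consider the two-layer system of Section~\ref{sec:twoLayer}, with
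Poisson arrivals, overflow routing, and an arbitrary common law $G$ of finite mean.

\subsection{Overall performance}

Let $\mathcal M$ be the set of vectors $m'\in\Z_+^K$ such that $m'_k\ge m_k$ for all $k$ and
$|m'|=|m|+n$. These describe the ways of dividing layer~2 among the classes. Define
\[
 a^{\rm div}=\max_{m'\in\mathcal M}\sum_k\aErl(m'_k,\rho_k).
\]
The following bounds were proved in~\cite[Theorem~8]{jl} for exponential $G$.

\begin{theorem}
\label{the:steady}
The stationary mean number of customers, the throughput, and the overall blocking probability
satisfy
\[
 a^{\rm div}\le a\le\amp,\qquad
 \mu a^{\rm div}\le\theta\le\thetamp,\qquad
 \bmp\le b\le1-a^{\rm div}/\rnet.
\]
All of these bounds depend on $G$ only through its mean.
\end{theorem}

\begin{proof}
Theorem~\ref{the:main} gives $\theta\le\thetamp$. The system with first layer $m'\in\mathcal M$ and
no second layer has throughput $\mu\sum_k\aErl(m'_k,\rho_k)$. Applying Theorem~\ref{the:sharing}
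$n$ times shows that this is at most $\theta$. The other inequalities follow from $a=\theta/\mu$
and $b=1-a/\rnet$.
\end{proof}

\subsection{Accuracy of the bounds}
\label{sec:accuracy}

For a set $A$ of classes, let $m_A=\sum_{k\in A}m_k$, and let $I_A$ be the stationary number of
vacant layer-1 servers belonging to these classes. For every $G$, it is distributed as a sum of
independent variables $m_k-\erl(m_k,\rho_k)$, $k\in A$.

\begin{theorem}
\label{the:error}
The error of the maximum packing bound satisfies
\begin{equation}
 \label{eq:errorRoot}
 0\le\amp-a\le\amp-a^{\rm div}\le K+\sum_k\sqrt{\rho_k}.
\end{equation}
Moreover, for every set $A$ of classes and every integer $j\ge0$,
\begin{equation}
 \label{eq:errorPool}
 \amp-a\le j+\rho_A\pr(I_A>j)+\sum_{k\notin A}\rho_k\bErl(m_k,\rho_k).
\end{equation}
\end{theorem}

\begin{proof}
Let $X=\erl(s,\rho)$ and $\alpha=\E X$. From $\E X(X-1)=\rho\alpha-s(\rho-\alpha)$ we find that $X$
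has variance $\alpha-(\rho-\alpha)(s-\alpha)$. The variance is nonnegative and
$\alpha\le\min(\rho,s)$, so
\begin{equation}
 \label{eq:erlangRoot}
 \aErl(s,\rho)\ge\min(\rho,s)-\sqrt\rho.
\end{equation}
Inequality~\eqref{eq:cut}, applied to the empty set and to $\{k:\rho_k>m_k\}$, gives
\[
 \amp\le\sum_k\min(\rho_k,m_k)+\min\Bigl(n,\sum_k(\rho_k-m_k)^+\Bigr).
\]
Choose $m'\in\mathcal M$ by giving each class $k$ in turn $\lfloor(\rho_k-m_k)^+\rfloor$ of the
layer-2 servers, for as long as they last, and distributing any remainder arbitrarily. Then
$\sum_k\min(\rho_k,m'_k)\ge\amp-K$. Together with~\eqref{eq:erlangRoot} and
Theorem~\ref{the:steady}, this proves~\eqref{eq:errorRoot}.

For~\eqref{eq:errorPool}, consider the subsystem formed by layer~2 and the layer-1 groups of the
classes in $A$ (Remark~\ref{rem:subsystem}). Let $a'$ be its stationary mean number of customers,
and let $s=(m_A+n-j)^+$. We claim that
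\begin{equation}
 \label{eq:poolLower}
 a'\ge\aErl(s,\rho_A)-\rho_A\pr(I_A>j).
\end{equation}
This is trivial if $s=0$ or $A$ is empty. Otherwise, apply Lemma~\ref{lem:pool} to the subsystem. A
customer with class in $A$ is rejected only when layer~2 is full. If the subsystem then holds fewer
than $s$ customers, more than $j$ of its layer-1 servers are vacant. Since Poisson arrivals see
time averages,
\[
 \limsup_{T\to\infty}\E D(T)/T\le\mu\rho_A\pr(I_A>j).
\]
By the last assertion of Lemma~\ref{lem:pool}, $\E V_s(\omega,0)/T$ converges to the throughput
$\mu\aErl(s,\rho_A)$ of the Erlang loss system. Little's law now gives~\eqref{eq:poolLower}.

We also have $\aErl(m_A+n,\rho_A)\le\aErl(s,\rho_A)+j$. Indeed, if the servers of the larger Erlang
system are tried in a fixed order, then the first $s$ of them form the smaller system, and at most
$j$ servers remain. Hence~\eqref{eq:cut} gives
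\[
 \amp\le\aErl(s,\rho_A)+j+\sum_{k\notin A}\rho_k.
\]
Subtracting $a=a'+\sum_{k\notin A}\rho_k(1-\bErl(m_k,\rho_k))$ and using~\eqref{eq:poolLower}
proves~\eqref{eq:errorPool}.
\end{proof}

In a critically loaded system of size $r$, the lost load is of order $\sqrt r$. The
estimate~\eqref{eq:errorRoot} is then too coarse to determine the blocking probability to leading
order, but~\eqref{eq:errorPool} can do so.

\begin{theorem}
\label{the:large}
Consider two-layer systems indexed by $r\to\infty$, with $K$ fixed. Assume that $m_k/r\to\bar m_k$
and $\rho_k/r\to\bar\rho_k$, where the limits are finite and $\bar\rho_k\ne\bar m_k$ for all $k$.
Then
\[
 \amp-a=O(\log r),
\]
uniformly in $n$ and $G$. If in addition $A=\{k:\bar\rho_k>\bar m_k\}$ is nonempty and
$m_A+n\le\rho_A+\beta\sqrt r$ for some constant $\beta\ge0$, then uniformly in $G$,
\[
 1\le\frac{b}{\bmp}\le1+O\Bigl(\frac{\log r}{\sqrt r}\Bigr).
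\]
\end{theorem}

\begin{proof}
We apply~\eqref{eq:errorPool} with $A=\{k:\bar\rho_k>\bar m_k\}$. For $k\notin A$, the quantity
$\bErl(m_k,\rho_k)\le\pr(\xi_k\ge m_k)/\pr(\xi_k\le m_k)$ is exponentially small in $r$, by the
Chernoff bound. For $k\in A$ and large $r$, we have $m_k/\rho_k\le q$ for a constant $q\in(0,1)$.
The ratio of successive point probabilities of $m_k-\erl(m_k,\rho_k)$ is then at most $q$, so
\[
 \pr(I_A>j)\le Kq^{j/K}/(1-q).
\]
Choosing $j=\lceil C\log r\rceil$ with a large enough constant $C$ proves the first claim.

For the second claim, note that
\[
 \frac{b}{\bmp}-1=\frac{\amp-a}{\rnet-\amp}.
\]
By~\eqref{eq:cut}, the denominator is at least $\rho_A\bErl(m_A+n,\rho_A)$. Let
$s=\lceil\rho_A+\beta\sqrt r\rceil$. The Erlang blocking probability decreases in the number of
servers, so
\[
 \bErl(m_A+n,\rho_A)\ge\bErl(s,\rho_A)\ge e^{-\rho_A}\rho_A^s/s!.
\]
Because $\rho_A/r$ has a positive limit, Stirling's formula shows that the right side is of order
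$r^{-1/2}$. The denominator is thus at least a positive multiple of $\sqrt r$.
\end{proof}

When first-layer groups are critically loaded, the error can be as large in order
as~\eqref{eq:errorRoot} permits, whatever the service time distribution.

\begin{example}
\label{exa:critical}
Let $K=2$, $m_k=\rho_k=r$, and $n=\lfloor\nu\sqrt r\rfloor$. For independent standard normal
variables $Z_1,Z_2$, let
\[
 g(\nu)=\E\bigl(Z_1+Z_2\bigm|Z_1^++Z_2^+\le\nu\bigr).
\]
The central limit theorem and uniform integrability give $\amp=2r+g(\nu)\sqrt r+o(\sqrt r)$. Since
layer~2 holds at most $n$ customers, they also give
\[
 a\le2\aErl(r,r)+n=2r+(g(0)+\nu)\sqrt r+o(\sqrt r).
\]
Put $\gamma=(2\pi)^{-1/2}$. The conditioning event has probability $\frac14+\gamma\nu+O(\nu^2)$,
and the integral of $Z_1+Z_2$ over it is $-\gamma-2\gamma^2\nu+O(\nu^2)$. Hence
$g(\nu)=g(0)+\frac4\pi\nu+O(\nu^2)$. Because $4/\pi>1$, for small fixed $\nu>0$ the difference
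$\amp-a$ is of order $\sqrt r$ for every $G$. As $\rnet-\amp=O(\sqrt r)$, the ratio $b/\bmp$ stays
bounded away from one.
\end{example}

\section{Conclusions}
\label{sec:conclusion}

For Poisson arrivals and any common service time distribution of finite mean, the product formula
of maximum packing bounds the throughput of every policy that does not move customers or foresee
their service times. The compatibility graph is arbitrary, and knowledge of future arrivals does
not overcome the bound. For two-layer systems with a common service time distribution, the bounds
of~\cite{jl} on the overall mean performance therefore remain valid without the exponential
assumption. With a fixed number of classes, the error of maximum packing in the mean number of
customers is at most of the order of the square root of the system size. It is at most logarithmic
when no first-layer group is asymptotically critical.

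The proof compares expectations and does not order the paths of the two systems.
Example~\ref{exa:noOrder} shows that no stochastic ordering holds for general policies. The policy
in that example rejects customers deliberately, however, and we do not know whether the stationary
number of customers under overflow routing is stochastically smaller than under maximum packing for
every service time distribution. It would also be useful to find bounds that stay accurate when the
service time distributions of the classes differ widely, since condition~\eqref{eq:service} then
replaces all of them by a common stochastic lower bound.

\begin{thebibliography}{99}

\bibitem{bei}
X.~Bei, Z.~G. Tang, and W.~Wu (2026).
Beating one half for online bipartite matching with reusable resources.
arXiv:2610.01993.

\bibitem{burman}
D.~Y. Burman, J.~P. Lehoczky, and Y.~Lim (1984).
Insensitivity of blocking probabilities in a circuit-switching network.
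\emph{J. Appl. Probab.} 21, 850--859.

\bibitem{everitt}
D.~E. Everitt and N.~W. Macfadyen (1983).
Analysis of multicellular mobile radiotelephone systems with loss.
\emph{British Telecom Technology Journal} 1, 37--45.

\bibitem{george}
L.~George, M.~Jonckheere, and L.~Leskel\"a (2005).
Does repacking improve performance of multiclass loss networks with overflow routing?
\emph{Proc. 19th International Teletraffic Congress}, 1365--1374.

\bibitem{gong}
X.-Y. Gong, V.~Goyal, G.~Iyengar, D.~Simchi-Levi, R.~Udwani, and S.~Wang (2022).
Online assortment optimization with reusable resources.
\emph{Management Science} 68, 4772--4785.

\bibitem{goyal}
V.~Goyal, G.~Iyengar, and R.~Udwani (2020).
Asymptotically optimal competitive ratio for online allocation of reusable resources.
arXiv:2002.02430.

\bibitem{hordijk}
A.~Hordijk and A.~Ridder (1988).
Insensitive bounds for the stationary distribution of non-reversible Markov chains.
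\emph{J. Appl. Probab.} 25, 9--20.

\bibitem{jl}
M.~Jonckheere and L.~Leskel\"a (2008).
Stochastic bounds for two-layer loss systems.
\emph{Stochastic Models} 24, 583--603. Numbering as in arXiv:0708.1927.

\bibitem{kelly}
F.~P. Kelly (1991).
Loss networks.
\emph{Ann. Appl. Probab.} 1, 319--378.

\bibitem{last}
G.~Last and M.~Penrose (2017).
\emph{Lectures on the Poisson Process}.
Cambridge University Press.

\bibitem{smith}
D.~R. Smith and W.~Whitt (1981).
Resource sharing for efficiency in traffic systems.
\emph{Bell System Tech. J.} 60, 39--55.

\bibitem{sonderman}
D.~Sonderman (1979).
Comparing multi-server queues with finite waiting rooms, I and II.
\emph{Adv. Appl. Probab.} 11, 439--447 and 448--455.

\bibitem{tan}
B.~Tan and L.~Massouli\'e (2010).
Optimal content placement for peer-to-peer video-on-demand systems.
arXiv:1004.4709.

\bibitem{vandijk}
N.~M. van Dijk (1989).
A proof of simple insensitive bounds for a pure overflow system.
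\emph{J. Appl. Probab.} 26, 113--120.

\bibitem{sluis}
N.~M. van Dijk and E.~van der Sluis (2009).
Call packing bound for overflow loss systems.
\emph{Performance Evaluation} 66, 1--20.

\bibitem{whitt}
W.~Whitt (1981).
Comparing counting processes and queues.
\emph{Adv. Appl. Probab.} 13, 207--220.

\bibitem{zachary}
S.~Zachary (2007).
A note on insensitivity in stochastic networks.
\emph{J. Appl. Probab.} 44, 238--248.

\end{thebibliography}

\end{document}
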